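# Heavy tails, light steps: sub-Gaussian gap bounds for Tseng's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise in the training of Generative Adversarial Networks is often heavy-tailed. With this in mind, we study regularized monotone inclusions and convex-concave minimax problems whose noise has nothing more than a finite variance. Böhm, Sedlmayer, Csetnek and Boţ gave rates in expectation for the restricted gap of the Forward-Backward-Forward (FBF) method and its single-call variant. We equip both methods with an online filter for the samples. After $\mathcal O(K)$ samples the gap is, with probability $1-\delta$,
$$\mathcal O\Big(\frac{LD^2}{K}+\frac{D\big(\sigma+\nu\sqrt{\log(4/\delta)}\big)}{\sqrt K}\Big),$$
where $\sigma^2$ bounds the trace and $\nu^2$ the largest eigenvalue of the noise covariance. The methods do not depend on $\delta$, and the bound holds for every $\delta\ge 4\exp(-K^{1/4})$. Each of the three terms is optimal up to an absolute constant, even for Gaussian noise.

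## 1 Introduction

Training a Generative Adversarial Network (GAN) means solving a minimax problem from sampled gradients. Böhm, Sedlmayer, Csetnek and Boţ [1] proposed Tseng's *Forward-Backward-Forward (FBF)* method [2] for this task, along with a variant, *FBFp*, that reuses the previous gradient (see also [3]). For regularized convex-concave problems they bound the gap of the averaged iterate by $\mathcal O(1/K)$ with exact gradients, and by $\mathcal O(1/\sqrt K)$ in expectation under bounded variance.

A bound in expectation says little about a single run, since at confidence $1-\delta$ Markov's inequality loses a factor $1/\delta$. This matters because heavy-tailed gradient noise has been observed in GAN training [4]. Gradient clipping makes the loss logarithmic. Still, its known guarantees fall short of the Gaussian benchmark by a power of the effective dimension of the noise. We show that a finite variance suffices to reach that benchmark.

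**Contribution.** Under the assumptions of the stochastic theorem of [1], we prove a sub-Gaussian tail bound for the gap of filtered FBF and FBFp (Theorem 3.1). The same run also attains the rates of [1] up to constants.

Compared with the high-probability bounds for monotone problems known to us, the confidence level multiplies only the largest *directional* variance, in place of the total variance. It does not enter the deterministic term, no factor $\log K$ appears, and the method is not tuned to $\delta$. We know of no earlier bound of this form in this oracle model, even for convex minimization. Theorem 3.2 gives a matching lower bound.

**Organization.** Section 2 describes the problem and reviews earlier work. Section 3 presents the methods and the results. Section 4 gives an example and discusses the cost of the filter. The appendix contains a more general theorem and all proofs.

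## 2 GAN training with heavy-tailed gradients

### 2.1 From minimax problems to inclusions

The convex-concave model of GAN training used in [1] is
$$\min_x\max_y\ \Psi(x,y):=f(x)+\Phi(x,y)-h(y).\tag{1}$$
Here $\Phi$ is convex-concave with $L$-Lipschitz gradient, and the regularizers $f,h$ are proper, convex and lower semicontinuous. Put $w=(x,y)\in\mathbb R^m$, $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $r(w)=f(x)+h(y)$. The saddle points of (1) are then the solutions of
$$0\in F(w)+\partial r(w).\tag{2}$$

We treat (2) for any monotone, $L$-Lipschitz $F$ with $L>0$ and any proper, convex, lower semicontinuous $r$. The operator is accessed through samples $F(w;\xi)$. We write $\sigma^2$ for a bound on the trace of their covariance and $\nu^2\le\sigma^2$ for a bound on its largest eigenvalue. The ratio $\sigma^2/\nu^2$ is the *effective dimension* of the noise, and it can be as large as $m$.

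### 2.2 Solving stochastic inclusions

Let $D$ denote the diameter of the set of comparison points. The expected gap $\mathcal O(LD^2/K+\sigma D/\sqrt K)$ goes back to stochastic Mirror Prox [5], where tail bounds are also proved for light-tailed noise. Recent work treats growing variance [6], residuals [7, 8] and last iterates [9]. These questions are different from ours.

With only a finite variance, Nazin, Nemirovsky, Tsybakov and Juditsky [10] obtained logarithmic dependence on $1/\delta$ in convex minimization. They replace outlying samples by a robustly estimated reference gradient. For monotone problems, clipped methods [4, 11, 12] give bounds that are at best of order
$$\frac{LD^2\log(K/\delta)}{K}+\sigma D\sqrt{\frac{\log(K/\delta)}{K}}.$$

The results closest to ours are those of Das et al. [13] and Liu [14], which concern clipped stochastic gradient descent for minimization. They lower the noise level from $\sigma\sqrt{\log(1/\delta)}$ to, at best, $\sigma+\sqrt{\sigma\nu\log(1/\delta)}$.

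### 2.3 Mean estimation

For the mean of identically distributed vectors, Lugosi and Mendelson [15] attained the Gaussian level $\sigma+\nu\sqrt{\log(1/\delta)}$ under a finite variance. Polynomial-time estimators followed [16]. Some of them discard points until the empirical covariance is small [17].

Applying such an estimator to each minibatch does not solve our problem. Its errors need not be centered, so they may add up over the iterations, and this argument yields only the rate $N^{-1/3}$ from $N$ samples. We need a rule that decides online, for samples drawn at different points.

Our rule uses a moving spectral barrier. This device is due to Batson, Spielman and Srivastava [18], and it has been applied to random vectors [19] and to online row sampling [20]. We take the idea of a reference gradient from [10]. The analysis uses the Gaussian smoothing argument of Catoni and Giulini [21] and self-normalized martingale bounds [22, 23].

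## 3 Main results

### 3.1 Measure of optimality

Let $B$ be a compact set of diameter at most $D>0$ that contains the starting point $z_0$ and meets $\operatorname{dom}r$. We use the restricted gap of [1]:
$$G_B(w):=\begin{cases}\sup_{(x,y)\in B\cap\operatorname{dom}r}\ \Psi(u,y)-\Psi(x,v)&\text{for problem (1), with }w=(u,v),\\[2pt] \sup_{z\in B\cap\operatorname{dom}r}\ \langle F(z),w-z\rangle+r(w)-r(z)&\text{otherwise.}\end{cases}$$
It equals $+\infty$ outside $\operatorname{dom}r$. We assume neither that $\operatorname{dom}r$ is bounded nor that $B$ contains a solution.

### 3.2 Methods

Fix the number of iterations $K$ and a number $T\in[1,\sqrt K]$, by default $T=K^{1/4}$. Set
$$\begin{gathered}\kappa=1+\frac{T^2}{\sqrt K},\qquad \bar\sigma=\sigma+\frac{\kappa LD}{\sqrt K},\qquad \bar\nu=\max\Big\{\nu,\frac{\bar\sigma}{\sqrt T}\Big\},\qquad \alpha=\frac{D}{5\bar\sigma\sqrt K},\\ n=2K,\qquad \gamma=\bar\nu\sqrt{K/T},\qquad \tau=21\sqrt{K/T},\qquad b=\lceil T+\log(2K)\rceil+3.\end{gathered}\tag{3}$$

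The filter keeps the second moments of the accepted vectors below a barrier that rises linearly in time. It may shift each input by up to $\tau$, which accounts for the fact that the noise is observed only approximately.

**Algorithm 3.1 (barrier filter).** Start from $V_0=0$. On the $j$th input $X_j'$, where $j\le n$, compute
$$\left\lfloor\begin{array}{l}A_j=\big((n+8j)I-V_{j-1}\big)^{-1}\\ Y_j=\arg\min\{\langle Y,A_jY\rangle:\ \|Y-X_j'\|\le\tau\}\\ \chi_j=1\text{ (accept) if }\langle Y_j,A_jY_j\rangle\le\frac12,\text{ and }\chi_j=0\text{ otherwise}\\ V_j=V_{j-1}+\chi_jY_jY_j^\top.\end{array}\right.$$

To center the samples we use a rough estimate of $F$. A *pilot* at $w$ is computed from $b$ samples of $F(w;\xi)$. For each sample, take the smallest closed ball centered at it that contains more than half of the samples. The pilot is the sample whose ball is smallest, with ties broken by index. This is the classical median selection of [24].

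**Algorithm 3.2 (filtered evaluation).** Given a point $w$, a flag $\iota\in\{0,1\}$ and a vector $a$ with $\|a\|\le1$, compute $\hat F(w;\iota,a)$ as follows. All calls share one filter and one current pilot $c$, located at $w^\circ$.

1. If there is no pilot yet, or if $L\|w-w^\circ\|>\gamma$, set $w^\circ=w$ and compute a new pilot $c$ there.
2. Draw a further sample, put $v=F(w;\xi)-c$, and give the filter the input
$$\Lambda(v):=\frac12\Big(\frac{\iota v}{\bar\nu},\ \frac{\iota\langle a,v\rangle}{\bar\nu},\ \frac{\|v\|}{\bar\sigma}\Big)\in\mathbb R^{m+2}.$$
3. Return the sample if the filter accepts, and $c$ otherwise.

The three blocks of $\Lambda$ correspond to the three error terms in the analysis of FBF. Let $\Omega$ be the closed ball of radius $D$ around $z_0$. As in Tseng's original scheme [2], each iteration ends with a projection.

**Algorithm 3.3 (filtered FBF and FBFp).** For $k=0,1,\dots$ compute
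$$\left\lfloor\begin{array}{l}w_k=\operatorname{prox}_{\alpha r}(z_k-\alpha p_k)\\ g_k=\hat F(w_k;1,a_k),\quad\text{where } a_k=(z_k-z_0)/D\\ z_{k+1}=P_\Omega[w_k+\alpha(p_k-g_k)].\end{array}\right.$$
FBF uses $p_k=\hat F(z_k;0,0)$. FBFp uses this choice for $k=0$ and $p_k=g_{k-1}$ afterwards.

Stop after $K$ iterations, or earlier at the end of an iteration if at least $1+K/b$ pilots have been computed. With $K'$ the number of completed iterations, return $\bar w=\frac1{K'}\sum_{k<K'}w_k$.

An iteration makes at most two calls and so computes at most two pilots. Every run therefore draws at most $3K+3b=3K+\mathcal O(\sqrt K)$ samples and evaluates at most $K$ proximal maps.

### 3.3 Convergence

**Assumption 1.** For all $w$, $\mathbb E_\xi[F(w;\xi)]=F(w)$.

**Assumption 2.** For all $w$, the covariance matrix of $F(w;\xi)$ has trace at most $\sigma^2$ and operator norm at most $\nu^2$, where $\nu\le\sigma$.

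**Assumption 3.** Each sample $\xi$ is drawn independently of the past.

Since $\nu=\sigma$ is always admissible, these are the assumptions of [1]. The law of the noise may vary arbitrarily with $w$.

**Theorem 3.1 (upper bound).** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, and let $\bar w$ be the output of either variant of Algorithm 3.3 with $T=K^{1/4}$. For every $\delta$ with $4\exp(-K^{1/4})\le\delta<1$, with probability at least $1-\delta$,*
$$G_B(\bar w)\le C\Big(\frac{LD^2}{K}+\frac{D\big(\sigma+\nu\sqrt{\log(4/\delta)}\big)}{\sqrt K}\Big).$$
*Moreover,*
$$\mathbb E\big[\max\{G_B(\bar w),0\}\big]\le C\Big(\frac{LD^2}{K}+\frac{\sigma D}{\sqrt K}\Big).$$

Consequently, for all $\varepsilon>0$ and $\delta\le1/2$, a gap of at most $\varepsilon$ is reached with probability $1-\delta$ from
$$\mathcal O\Big(\frac{LD^2}{\varepsilon}+\frac{\big(\sigma^2+\nu^2\log(1/\delta)\big)D^2}{\varepsilon^2}+\log^4\frac1\delta\Big)\tag{4}$$
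samples. The last term depends on neither the problem nor the accuracy. The other terms are necessary.

**Theorem 3.2 (lower bound).** *Let $L,D>0$, $0<\nu\le\sigma$ and $0<\delta\le1/20$. Consider any method that draws $N\ge1$ samples and whose queries and output $\bar w$ are measurable functions of the earlier answers. There is an instance, in a suitable dimension and with Gaussian or zero noise satisfying Assumptions 1–3, on which with probability greater than $\delta$*
$$G_B(\bar w)\ge\frac1{200}\Big(\frac{LD^2}{N}+\frac{D\big(\sigma+\nu\sqrt{\log(1/\delta)}\big)}{\sqrt N}\Big).$$

Theorem 3.2 combines standard constructions, and we include it to certify optimality. The new result is Theorem 3.1.

## 4 Example and cost

### 4.1 Isotropic noise

Suppose the $m\ge3$ coordinates of the noise are uncorrelated with variance $\nu^2$, so that $\sigma^2=m\nu^2$. Take $\delta=e^{-m}$ and $K\ge(m+2)^4$. In units of $\nu D/\sqrt K$, and ignoring logarithms of $K$ in the earlier bounds, the stochastic terms compare as follows.

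| Guarantee | Problem class | Order |
|---|---|---|
| Clipping [4, 11, 12] | monotone | $m$ |
| Refined clipping [13, 14] | minimization | $m^{3/4}$ |
| Theorem 3.1 | monotone | $m^{1/2}$ |
| Lower bound, Theorem 3.2 | minimization | $m^{1/2}$ |

### 4.2 Cost of the filter

If $\|X_j'\|\le\tau$, then $Y_j=0$ and the sample is accepted at cost $\mathcal O(m)$. As long as the pilots are accurate in the sense of Appendix B.4, this can fail only when the noise has norm greater than $\gamma$. That event has probability at most $\sigma^2/\gamma^2\le T^2/K$, so it occurs at most $2T^2$ times in expectation.

Each such call solves a convex trust-region problem in the span of $X_j'$ and the stored nonzero $Y_i$. No $m\times m$ matrix has to be formed.

## 5 Conclusion

With an online spectral filter, FBF and FBFp attain under a finite variance the gap bound that is optimal for Gaussian noise. The methods need $K$ and upper bounds on $L,D,\sigma,\nu$. We have not optimized the constants, which are large, and we make no empirical claims. How far the additive term $\log^4(1/\delta)$ in (4) can be reduced remains open.

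## A Refined theorem

We prove the tail bound for every admissible $T$ and for the larger class of operators considered in [5]. Let $F$ be measurable and monotone, and suppose that for some $L,M\ge0$
$$\|F(w)-F(w')\|\le L\|w-w'\|+M\qquad\text{for all }w,w'.\tag{5}$$
In problem (1), $F$ may then be a selection of partial subgradients. This includes nonsmooth Lipschitz convex minimization. In (3) we now take $\bar\sigma=\sigma+M+\kappa LD/\sqrt K$, which we assume to be positive.

**Theorem A.1.** *Let (5) and Assumptions 1–3 hold, and let $1\le T\le\sqrt K$. For either variant of Algorithm 3.3 and every $t\in(0,T]$, with probability at least $1-4e^{-t}$,*
$$G_B(\bar w)\le C\,\frac{D(\bar\sigma+\nu\sqrt t)}{\sqrt K}=C\Big[\Big(1+\frac{T^2}{\sqrt K}\Big)\frac{LD^2}{K}+\frac{D(\sigma+M+\nu\sqrt t)}{\sqrt K}\Big].$$

From here on, $C$ denotes an absolute constant that may change from line to line.

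## B Proofs

### B.1 Preparations

The first lemma is taken from [1].

**Lemma B.1.** *For $w_0,\dots,w_{K'-1}\in\operatorname{dom}r$ with average $\bar w$,*
$$K'G_B(\bar w)\le\sup_{z\in B\cap\operatorname{dom}r}\ \sum_{k<K'}\big(\langle F(w_k),w_k-z\rangle+r(w_k)-r(z)\big).$$

*Proof.* Monotonicity gives $\langle F(z),w-z\rangle\le\langle F(w),w-z\rangle$. For problem (1), with $w=(u,v)$ and $z=(x,y)$, convexity and concavity give $\Phi(u,y)-\Phi(x,v)\le\langle F(w),w-z\rangle$. In both cases the expression under the supremum defining $G_B$ is convex in $w$, so Jensen's inequality finishes the proof. ∎

**Lemma B.2.** *A pilot $c$ at $w$ satisfies, conditionally on the past and for all $\lambda\ge1$,*
$$\mathbb P\big(\|c-F(w)\|>18\lambda\bar\sigma\big)\le(3\lambda)^{-b}.$$

*Proof.* Call a sample good if it lies within $R=6\lambda\bar\sigma$ of $F(w)$. Suppose more than half of the samples are good. Then every good sample has a ball of radius at most $2R$, and hence so does $c$. The ball of $c$ contains a good sample, so $\|c-F(w)\|\le3R$.

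By Chebyshev's inequality a sample is bad with probability at most $(6\lambda)^{-2}$. At least half are bad with probability at most $2^b(6\lambda)^{-b}$. ∎

**Notation.** Given a filtration $(\mathcal F_j)$, we write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$. Since $e^s\le1+2s$ on $[0,1]$, every adapted sequence $s_j\in[0,1]$ satisfies
$$\mathbb E\exp\Big(\sum_{j=1}^n(s_j-2\mathbb E_js_j)\Big)\le1.\tag{6}$$

### B.2 The barrier filter

Put $u_j=n+8j$, so that $n\le u_j\le9n$. If $V_{j-1}\prec u_{j-1}I$, then $A_j$ is positive definite, and the acceptance rule gives
$$u_jI-V_j=A_j^{-1}-\chi_jY_jY_j^\top\succeq\tfrac12A_j^{-1}\succ0.$$
By induction the filter is well defined for arbitrary inputs, and
$$V_n\preceq9nI,\qquad A_j\succeq\frac{I}{u_j}\succeq\frac I{9n},\qquad \chi_j\|Y_j\|^2\le\frac{9n}2.\tag{7}$$

The next proposition is the core of the paper.

**Proposition B.3.** *Let $q\ge1$ and $\tau>0$. Let $X_j,X_j'$, $1\le j\le n$, be adapted random vectors such that*
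$$\|X_j-X_j'\|\le\tau,\qquad \Sigma_j:=\mathbb E_j[X_jX_j^\top]\preceq I,\qquad \operatorname{tr}\Sigma_j\le q.$$
*Run Algorithm 3.1 on $(X_j')$. For $t>0$ put $\beta=q+t$ and $W=n+\tau^2\beta$. With probability at least $1-3e^{-t}$,*

*(i)* $\ \sum_j(1-\chi_j)\le8\beta$,

*(ii)* $\ \big\|\sum_j\chi_jX_jX_j^\top\big\|\le44W$,

*(iii)* $\ \big\|\sum_j(\chi_jX_j-\mathbb E_jX_j)\big\|\le84\sqrt{W\beta}$.

*Proof.* **Step 1: few samples are rejected.** Define
$$s_j=\min\{1,2\langle X_j,A_jX_j\rangle\},\qquad \eta_j=\operatorname{tr}(A_j-u_j^{-1}I),\qquad S=\sum_js_j,\qquad \Pi=\sum_j\mathbb E_js_j.$$
The vector $X_j$ is feasible in the problem defining $Y_j$, so $\langle Y_j,A_jY_j\rangle\le\langle X_j,A_jX_j\rangle$. Using $-\log(1-x)\le2x$ on $[0,\frac12]$, we obtain
$$1-\chi_j\le s_j,\qquad -\log\big(1-\chi_j\langle Y_j,A_jY_j\rangle\big)\le s_j.\tag{8}$$

For $0\preceq V\prec uI$ with eigenvalues $\lambda_i$, consider the potential $\psi(u,V)=-\log\det(I-V/u)\ge0$. The quantity
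$$-\partial_u\psi(u,V)=\operatorname{tr}\big((uI-V)^{-1}-u^{-1}I\big)=\sum_i\frac{\lambda_i}{u(u-\lambda_i)}$$
is nonincreasing in $u$. Hence $\psi(u_j,V_{j-1})\le\psi(u_{j-1},V_{j-1})-8\eta_j$. By the matrix determinant lemma and (8), also $\psi(u_j,V_j)\le\psi(u_j,V_{j-1})+s_j$. Summing these inequalities and using $\psi(u_0,V_0)=0$ gives
$$8\sum_j\eta_j\le S.$$

The matrix $A_j$ is $\mathcal F_{j-1}$-measurable and $A_j-u_j^{-1}I\succeq0$. Therefore
$$\mathbb E_js_j\le2\operatorname{tr}(\Sigma_jA_j)=\frac{2\operatorname{tr}\Sigma_j}{u_j}+2\operatorname{tr}\big(\Sigma_j(A_j-u_j^{-1}I)\big)\le\frac{2q}{n}+2\eta_j.$$
It follows that $\Pi\le2q+S/4$ on every sample path. By (6) and Markov's inequality, $S\le2\Pi+t$ with probability at least $1-e^{-t}$. On this event
$$\Pi\le4q+t/2\le4\beta,\qquad S\le8q+2t\le8\beta.\tag{9}$$
Together with (8), this proves (i).

**Step 2: second moments of the accepted samples.** Put $\rho=16\tau^2$ and
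$$\varphi(\theta)=\frac1\rho\sum_j\Big(\min\{\langle\theta,X_j\rangle^2,\rho\}-2\langle\theta,\Sigma_j\theta\rangle\Big).$$
By (6), $\mathbb Ee^{\varphi(\theta)}\le1$ for every fixed $\theta$. Let $\mu_v=\mathcal N(v,I/q)$. By Fubini's theorem and Markov's inequality, $\int e^\varphi d\mu_0\le e^t$ with probability at least $1-e^{-t}$. On this event, the Gibbs variational inequality gives, for all unit vectors $v$ at once,
$$\int\varphi\,d\mu_v\le\mathrm{KL}(\mu_v\|\mu_0)+\log\int e^\varphi d\mu_0\le\frac q2+t.$$

We have $\int\langle\theta,\Sigma_j\theta\rangle d\mu_v=\langle v,\Sigma_jv\rangle+\operatorname{tr}\Sigma_j/q\le2$. By symmetry, $|\langle\theta,X_j\rangle|\ge|\langle v,X_j\rangle|$ holds with $\mu_v$-probability at least $\frac12$. Thus
$$\sum_j\min\{\langle v,X_j\rangle^2,\rho\}\le8n+\rho(q+2t).$$

Since $\|X_j-Y_j\|\le2\tau$, the inequality $|\langle v,X_j\rangle|>4\tau$ implies $|\langle v,X_j\rangle|\le2|\langle v,Y_j\rangle|$. With (7) we conclude that
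$$\sum_j\chi_j\langle v,X_j\rangle^2\le4\langle v,V_nv\rangle+8n+16\tau^2(q+2t)\le44W,$$
which is (ii).

We also need a bound on the trace. If $\chi_j=1$, then (7) and $\beta\ge1$ give $\|X_j\|^2\le\max\{16\tau^2,4\|Y_j\|^2\}\le18W$. In that case $s_j\ge\min\{1,2\|X_j\|^2/(9n)\}\ge\|X_j\|^2/(18W)$. By (9),
$$\sum_j\chi_j\|X_j\|^2\le144W\beta.\tag{10}$$

**Step 3: the sum of the accepted samples.** Put
$$Z=\sum_j\big(\chi_jX_j-\mathbb E_j[\chi_jX_j]\big),\qquad H=\sum_j\big(\chi_jX_jX_j^\top+\Sigma_j\big).$$
For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, the function $\log(1+x+x^2/2)-x+x^2/2$ vanishes at $0$, and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Taking $x=\chi_j\langle\theta,X_j\rangle$ gives
$$\mathbb E_je^{x-x^2/2}\le\exp\big(\langle\theta,\mathbb E_j[\chi_jX_j]\rangle+\tfrac12\langle\theta,\Sigma_j\theta\rangle\big).$$
Hence $\mathbb E\exp(\langle\theta,Z\rangle-\frac12\langle\theta,H\theta\rangle)\le1$ for every $\theta$. Integrating over $\theta\sim\mathcal N(0,I/W)$ yields
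$$\mathbb E\Big[\det(I+H/W)^{-1/2}\exp\big(\tfrac12\langle Z,(WI+H)^{-1}Z\rangle\big)\Big]\le1.$$
Since $\log\det(I+H/W)\le\operatorname{tr}H/W$, with probability at least $1-e^{-t}$ we have
$$\|Z\|^2\le(W+\|H\|)\big(\operatorname{tr}H/W+2t\big).$$
On the intersection of the three events, (ii) and (10) bound the right-hand side by $46W\cdot146\beta\le82^2W\beta$.

It remains to bound the bias. The Cauchy–Schwarz inequality in each direction, together with $\Sigma_j\preceq I$ and (8), gives $\|\mathbb E_j[(1-\chi_j)X_j]\|\le(\mathbb E_js_j)^{1/2}$. By (9), these terms sum to at most $\sqrt{n\Pi}\le2\sqrt{W\beta}$. This proves (iii). ∎

### B.3 A unified decrease result

The next estimate holds on every sample path and for both variants. Let $w^{(j)}$ be the point of the $j$th call of Algorithm 3.2, and let $\varepsilon^{(j)}$ be the returned value minus $F(w^{(j)})$. Write $\varepsilon_k=g_k-F(w_k)$, and set
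$$\mathcal E=M\sqrt K+\Big(\sum_j\|\varepsilon^{(j)}\|^2\Big)^{1/2},\qquad \mathcal S=\Big\|\sum_{k<K'}\varepsilon_k\Big\|+\Big|\sum_{k<K'}\langle a_k,\varepsilon_k\rangle\Big|,$$
$$\mathcal R=\tfrac12D^2+9\alpha^2\mathcal E^2+\alpha D\mathcal S.$$

**Proposition B.4.** *We have $\alpha K'G_B(\bar w)\le\mathcal R$. If $G_B(\bar w)\ge0$, then in addition*
$$\sum_j\|w^{(j+1)}-w^{(j)}\|\le8\sqrt{K'\mathcal R}.$$

*Proof.* Let $d_k=\|w_k-z_k\|$ and $\Delta_k=\alpha\|p_k-g_k\|$. Denote by $d$ and $\Delta$ the Euclidean norms of these sequences over $k<K'$. Since $z_k\in\Omega$ and $P_\Omega$ is nonexpansive,
$$\|z_{k+1}-w_k\|\le\|z_{k+1}-P_\Omega w_k\|+\|P_\Omega w_k-w_k\|\le\Delta_k+d_k.\tag{11}$$

The point at which $p_k$ was evaluated has distance $d_k$ from $w_k$ for FBF, and also for FBFp when $k=0$. For FBFp with $k\ge1$, this distance is at most $\Delta_{k-1}+d_{k-1}+d_k$ by (11). In both variants, (5) and Minkowski's inequality give
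$$\Delta\le\alpha L(\Delta+2d)+2\alpha\mathcal E.$$
By (3) we have $\alpha L\le1/5$, so
$$\Delta\le\tfrac12d+\tfrac52\alpha\mathcal E,\qquad \Delta^2\le\tfrac12d^2+\tfrac{25}2\alpha^2\mathcal E^2.\tag{12}$$

Fix $z\in B\cap\operatorname{dom}r\subset\Omega$ and put $z_k^+=w_k+\alpha(p_k-g_k)$. Because $z_k-w_k-\alpha p_k\in\alpha\,\partial r(w_k)$,
$$\begin{aligned}\alpha\big(\langle g_k,w_k-z\rangle+r(w_k)-r(z)\big)&\le\langle z_k-z_k^+,w_k-z\rangle\\&=\tfrac12\big(\|z_k-z\|^2-\|z_k^+-z\|^2+\Delta_k^2-d_k^2\big).\end{aligned}$$
We have $\|z_k^+-z\|\ge\|z_{k+1}-z\|$, so the distances telescope. Moreover, the decomposition $w_k-z=(w_k-z_k)+Da_k+(z_0-z)$ shows that
$$-\alpha\sum_k\langle\varepsilon_k,w_k-z\rangle\le\alpha\mathcal Ed+\alpha D\mathcal S\le\tfrac18d^2+2\alpha^2\mathcal E^2+\alpha D\mathcal S.$$
This bound is uniform in $z$. Summing over $k$ and applying (12) and Lemma B.1, we obtain
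$$\alpha K'G_B(\bar w)+\tfrac18d^2\le\mathcal R.$$

This proves the first claim. If $G_B(\bar w)\ge0$, it also gives $d\le\sqrt{8\mathcal R}$, while $\alpha\mathcal E\le\sqrt{\mathcal R}/3$ by definition. The call points form a subsequence of $z_0,w_0,z_1,\dots,w_{K'-1}$. By (11) and (12), the length of their path is at most
$$\sum_k(2d_k+\Delta_k)\le\tfrac52\sqrt{K'}\,(d+\alpha\mathcal E)\le8\sqrt{K'\mathcal R}.\qquad∎$$

### B.4 Filtered FBF and FBFp

*Proof of Theorem A.1.* Put $q=\bar\sigma^2/\bar\nu^2$, and let $\beta=q+t$ and $W=n+\tau^2\beta$. From (3), $t\le T$ and $T\le\sqrt K$ we get
$$1\le q\le T,\qquad \beta\le2T,\qquad \gamma\ge\bar\sigma\sqrt K/T\ge\bar\sigma,\qquad W\le884K.\tag{13}$$

**Step 1: the pilots.** Call a pilot *accurate* if its error at its own location is at most $18\bar\sigma$. By Lemma B.2, all pilots are accurate with probability at least $1-2K\,3^{-b}\ge1-e^{-t}$. If the pilot $c_j$ used in call $j$ is accurate, then (5) and the refresh rule give
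$$\|c_j-F(w^{(j)})\|\le18\bar\sigma+\gamma+M\le20\gamma.\tag{14}$$

**Step 2: the filter.** Let $\mathcal F_{j-1}$ be generated by everything drawn before step 2 of call $j$, including the pilot of that call. If there is no $j$th call, let it be generated by the whole run. Let $I_j$ be the indicator that call $j$ takes place and that all pilots up to it are accurate. Then $I_j$ is $\mathcal F_{j-1}$-measurable and nonincreasing in $j$.

If $I_j=1$, let $\zeta_j$ be the noise of the sample drawn in step 2, let $X_j'$ be the input of the filter, and put $X_j=\Lambda(\zeta_j)$, using the map $\Lambda$ of that call. If $I_j=0$, put $X_j=X_j'=0$. The filter run on $(X_j')$ agrees with the actual filter as long as $I_j=1$.

We check the hypotheses of Proposition B.3. The map $\Lambda$ is $(1/\bar\nu)$-Lipschitz, so (14) gives $\|X_j-X_j'\|\le20\gamma/\bar\nu\le\tau$. For a unit vector $\theta=(\theta_1,\theta_2,\theta_3)\in\mathbb R^m\times\mathbb R\times\mathbb R$, Assumptions 1–3 and Minkowski's inequality give
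$$\big(\mathbb E_j\langle\theta,X_j\rangle^2\big)^{1/2}\le\tfrac12(\|\theta_1\|+|\theta_2|+|\theta_3|)\le1,\qquad \mathbb E_j\|X_j\|^2\le\tfrac14(q+2)\le q.$$
Note also that the first $m+1$ coordinates of $\mathbb E_jX_j$ vanish.

From now on we work on the event that all pilots are accurate and (i)–(iii) hold. It has probability at least $1-4e^{-t}$. The errors are
$$\varepsilon^{(j)}=\chi_j\zeta_j+(1-\chi_j)\big(c_j-F(w^{(j)})\big).$$
The last diagonal entry in (ii), together with (i), (13) and (14), yields
$$\sum_j\|\varepsilon^{(j)}\|^2\le4\bar\sigma^2\cdot44W+8\beta(20\gamma)^2\le CK\bar\sigma^2.$$
Only the calls at the points $w_k$ have $\iota=1$. The first $m+1$ coordinates in (iii) therefore yield
$$\mathcal S\le2\big(2\bar\nu\cdot84\sqrt{W\beta}+8\beta\cdot20\gamma\big)\le C\bar\nu\sqrt{K\beta}.$$
Inserting $\alpha=D/(5\bar\sigma\sqrt K)$ and $M\le\bar\sigma$, we arrive at
$$\mathcal R\le CD^2\sqrt{\beta/q}.\tag{15}$$

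**Step 3: early stopping.** If $G_B(\bar w)<0$ there is nothing to prove, so assume $G_B(\bar w)\ge0$. We claim that $K'\ge K/C$.

Suppose that $K'<K$. Then at least $1+K/b$ pilots were computed. In particular $L>0$, and consecutive pilot locations are more than $\gamma/L$ apart. Proposition B.4 gives
$$\frac{\gamma K}{bL}\le8\sqrt{K'\mathcal R}.$$
Now $\gamma^2=\bar\sigma^2K/(qT)\ge\kappa^2L^2D^2/(qT)$. By (13) and (15),
$$K'\ge\frac{\kappa^2K^2}{Cb^2\,qT\sqrt{T/q}}\ge\frac{\kappa^2K^2}{Cb^2T^2}.$$
The claim follows from
$$bT\le\tfrac32T^2+\tfrac12(\log(2K)+4)^2\le C(T^2+\sqrt K)=C\kappa\sqrt K.$$

Finally, Proposition B.4 and (15) give
$$G_B(\bar w)\le\frac{\mathcal R}{\alpha K'}\le\frac{CD\bar\nu\sqrt\beta}{\sqrt K}.$$
Since $t\le T$, we have $\bar\nu^2\beta=\bar\sigma^2+\bar\nu^2t\le2\bar\sigma^2+\nu^2t$, which completes the proof. ∎

*Proof of Theorem 3.1.* Here $M=0$ and $\kappa=2$. The tail bound is Theorem A.1 with $t=\log(4/\delta)$.

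For the expectation, write $G_+=\max\{G_B(\bar w),0\}$ and $\Theta=D\bar\sigma/\sqrt K$. Since $\nu\le\bar\sigma$, Theorem A.1 provides an absolute constant $C_0$ with
$$\mathbb P\big(G_+>C_0\Theta(1+\sqrt t)\big)\le4e^{-t}\qquad(0<t\le T).$$
Let $\mathcal B$ be the event in this display for $t=T$. Integrating the tail gives $\mathbb E[G_+\mathbf 1_{\mathcal B^c}]\le C\Theta$.

On $\mathcal B$ a crude bound suffices. Let $\Gamma$ be the largest error of any pilot at its own location. Lemma B.2 and $b\ge5$ give $\mathbb E(1+\Gamma/\bar\sigma)^4\le CK$.

By (7), every accepted input of the actual filter has norm at most $3\sqrt K+\tau\le24\sqrt K$. Its last coordinate shows that the sample lies within $48\bar\sigma\sqrt K$ of the pilot. Since $\gamma\le\bar\sigma\sqrt K$, on every sample path
$$\|\varepsilon^{(j)}\|\le49\bar\sigma\sqrt K+\Gamma.$$
Proposition B.4 then gives $G_+\le\mathcal R/\alpha\le CK^2\Theta(1+\Gamma/\bar\sigma)^2$. By the Cauchy–Schwarz inequality,
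$$\mathbb E[G_+\mathbf 1_{\mathcal B}]\le CK^{5/2}\exp(-K^{1/4}/2)\,\Theta\le C\Theta.\qquad∎$$

### B.5 Lower bound

*Proof of Theorem 3.2.* We give one family of instances for each term. In all of them $z_0=0$, the function $r$ is the indicator of $B$, and the two definitions of $G_B$ coincide. We may assume $\bar w\in B$, since otherwise the gap is infinite.

**The noise terms.** We use the standard reduction to testing. Let $B=[-a,a]^m$ with $a=D/(2\sqrt m)$. For $\lambda>0$ and a uniformly random sign vector $\omega\in\{\pm1\}^m$, let
$$F\equiv\frac{\lambda\nu}{\sqrt N}\,\omega,$$
observed with noise $\mathcal N(0,\nu^2I)$. Then
$$G_B(\bar w)=\frac{\lambda\nu}{\sqrt N}\sum_i(a+\omega_i\bar w_i)\ge\frac{\lambda\nu a}{\sqrt N}\,J,\qquad J:=\#\{i:\omega_i\bar w_i\ge0\}.$$

The answers do not depend on the queries. The Bayes error for guessing $\omega_i$ from them is the standard normal tail $p(\lambda)=\mathbb P(\mathcal N(0,1)>\lambda)$. The guess $-\operatorname{sign}\bar w_i$, with ties broken arbitrarily, errs only if $\omega_i\bar w_i\ge0$. Hence $\mathbb EJ\ge mp(\lambda)$.

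First take $m=\lfloor\sigma^2/\nu^2\rfloor\ge\sigma^2/(2\nu^2)$ and $\lambda=1$. As $p(1)>0.15$ and $J\le m$, we have $\mathbb P(J\ge m/20)>0.1>\delta$. On this event
$$G_B(\bar w)\ge\frac{\sigma D}{57\sqrt N}.$$

Next take $m=1$ and $\lambda=\frac12\sqrt{\log(1/\delta)}\ge0.86$. Integrating the normal density over $[\lambda,2\lambda]$ gives $p(\lambda)\ge\lambda\sqrt\delta/\sqrt{2\pi}>\delta$. So with probability greater than $\delta$,
$$G_B(\bar w)\ge\frac{\nu D\sqrt{\log(1/\delta)}}{4\sqrt N}.$$
In both cases some fixed $\omega$ attains at least the average probability.

**The deterministic term.** We use the resisting-oracle argument of [24, 25] with zero noise. Let $\ell=N+1$ and $R=D/\sqrt8$. Let $B$ be the product of two centered balls of radius $R$ in $\mathbb R^{2\ell}$. For orthonormal systems $(u_i)_{i=1}^\ell$ and $(v_i)_{i=1}^\ell$, and with $u_0=0$, put
$$A=\frac L2\sum_{i=1}^\ell v_i(u_i-u_{i-1})^\top,\qquad e=\frac{LR}{2\sqrt\ell}\,v_1,\qquad \Phi(x,y)=\langle y,Ax-e\rangle.$$
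Then $\|A\|\le L$. The point $x^*=R\,\ell^{-1/2}\sum_iu_i$ has norm $R$ and satisfies $Ax^*=e$.

Regard the output $(\bar x,\bar y)$ as query number $\ell$. After query $(x_j,y_j)$, choose a unit vector $u_j$ orthogonal to $x_1,\dots,x_j,u_1,\dots,u_{j-1}$. Choose $v_j$ in the same way from the $y_i$ and $v_i$. The answer $(A^\top y_j,\,e-Ax_j)$ then involves only vectors already chosen, so all answers are consistent with the final instance.

Since $\bar x\perp u_\ell$, telescoping gives $\sum_i\langle v_i,A\bar x-e\rangle=-LR/(2\sqrt\ell)$. Hence $\|A\bar x-e\|\ge LR/(2\ell)$. Comparing with $x^*$, we obtain
$$G_B(\bar w)\ge R\,\|A\bar x-e\|\ge\frac{LD^2}{32N}.$$

The largest of the three terms in the theorem is at least one third of their sum. Choosing the corresponding instance completes the proof. ∎
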